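# Compressed Sensing Microscopy with Few Line Scans: The Sharp Separation for Stable Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scanning line probe records projections of a sample, and a sparse image can be reconstructed from very few of them. Kuo, Dorfi, Esposito and Wright proved that three random projections recover $k$ discs of radius $r$ by total variation minimization, if the data are exact and continuous and the discs are separated by order $k^2r$. We determine the separation needed when the data are sampled and noisy. For every fixed number $m\ge3$ of random scans it is of order $k^{1/2+1/(m-2)}r$, which is $k^{3/2}r$ for three scans and $kr$ for four. Above this separation, total variation minimization recovers any given arrangement of discs, exactly without noise and with a relative error bound independent of $k$ with noise. A constant factor below it, no method is stable. With $O(\log m)$ further scans, the errors in the individual intensities are linear in the noise.

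## I. Introduction

Scanning probe microscopes usually visit the pixels of an image one at a time, so most of the scan of a sparse sample is spent on empty background. The line probe of O'Neil et al. [2] integrates the sample along a line instead. One sweep yields a projection, and the image is computed from sweeps at a few angles.

The basic guarantee for this instrument is due to Kuo, Dorfi, Esposito and Wright [1, Lemma III.2]. Suppose that the centers of $k$ discs of radius $r$ are separated by $d\ge 2k^2r/\beta$. Then, with probability at least $1-\beta$, total variation (TV) minimization recovers the image from three continuous projections at independent uniform angles. They leave open the rigorous relation between the complexity of an image and the number of scans it requires.

With exact continuous data, separation is in fact unnecessary (Proposition III.1). Its role is to provide stability. At finite precision each disc casts a strip in each scan, and strips of different discs can meet at a location where there is no disc. Such a location is called a *ghost*. Requiring the projected discs to be disjoint, as in [1], does not exclude ghosts. It is also more than is needed once there are four scans. In this paper we allow both overlaps and ghosts, and find the separation at which they begin to prevent recovery.

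Section II sets up the measurement model. Section III proves the recovery guarantees, and Section IV proves the matching lower bound.

### A. Contribution

- We show that $m\ge3$ random scans, sampled at a pitch comparable to $r$, give exact and stable recovery with probability $1-\beta$ whenever
$$d\ \ge\ 600\,r\sqrt k\,(k/\beta)^{1/(m-2)}$$
(Theorem III.5). The centers are otherwise arbitrary and need not lie on a grid. The intensities are arbitrary positive numbers.
- At the same order of separation, $O(\log m)$ further scans give an error bound that is linear in the noise and holds for all intensities at once (Theorem III.7).
- For each fixed $m$, the separation is optimal up to a constant factor, for every reconstruction method and even with continuous data (Theorem IV.1).

### B. Related work

*1) Compressed sensing tomography.* Apart from [1], the closest work is by Dossal, Duval and Poon [3]. They prove exact TV recovery of planar point sources, with complex amplitudes, from Fourier samples on three radial lines, provided the sources are resolved in every projection. For $k$ random points in a disc of unit diameter this takes frequencies up to order $k^2$, which corresponds to a mean spacing of $k^{3/2}$ resolution lengths. So the exponent $3/2$ already appears there as a sufficient condition for noiseless recovery. To our knowledge, stability at this scale for arbitrary configurations, the smaller exponents for $m\ge4$, and their optimality are new.

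The sparse Radon theory of Alberti et al. [4] covers much more general images, with a number of angles at least linear in the sparsity. Petra and Schnörr [5] analyze recovery of random nonnegative images on a grid. Counting ghosts for randomly placed particles is classical in particle velocimetry [6]. The elimination argument in Section III-D is in the spirit of the "definite defectives" rule of group testing [7].

*2) Mathematical theory of line scans: uniqueness and super-resolution.* Three random exact projections almost surely determine a given discrete probability measure in the plane [8]. All sets of $k$ points are determined simultaneously by $O(\log k\log\log k)$ generic projections [9], [10]. The quantitative bounds in [11] use polynomially many projections and have constants that grow with $k$. In one dimension, nonnegative sources are identifiable from few samples without separation [12]. We borrow the extraction of moments from spline samples from [13], and the form of the error in Theorem III.7 from [14].

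## II. Line scan measurement model

### A. Line projection

Let $D$ be the indicator of the disc $B(0,r)$, normalized to have integral one. The image is $D*X_0$, where
$$X_0=\sum_{a=1}^k\alpha_a\delta_{w_a},\qquad \alpha_a>0,\qquad |w_a-w_b|\ge d\quad(a\ne b).$$
Write $\mathcal W=\{w_1,\dots,w_k\}$ and $\pi_\theta w=\langle(\sin\theta,-\cos\theta),w\rangle$. Let $\|X\|$ be the total variation of a finite signed measure $X$. The line projection at angle $\theta$ is
$$\mathcal L_\theta[D*X](t)=\int\phi(t-\pi_\theta w)\,X(dw),\qquad \phi(t)=\frac{2}{\pi r^2}\sqrt{(r^2-t^2)_+}.$$
For angles $\theta_1,\theta_2,\dots$ we abbreviate $\pi_i=\pi_{\theta_i}$. *Random* angles are independent and uniform on $[-\pi,\pi)$.

We use two elementary facts. For $v\neq0$ and random $\theta$,
$$\mathbb P\big[|\pi_\theta v|\le s\big]=\tfrac2\pi\arcsin\min\{1,s/|v|\}\le s/|v|. \tag{II.1}$$
For two nonparallel scans,
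$$|v|\le\frac{|\pi_iv|+|\pi_jv|}{|\sin(\theta_i-\theta_j)|}. \tag{II.2}$$

### B. Line scans

A line scan is a projection that has been blurred and sampled. We take the pitch $h=2r/3$ and the response $\psi(t)=\psi_0(t/h)$, where $\psi_0$ is the quadratic B-spline, the threefold convolution of $\mathbf 1_{[-1/2,1/2]}$. The samples are
$$\mathcal A_i[X](n)=\big(\psi*\mathcal L_{\theta_i}[D*X]\big)(nh),\qquad n\in\mathbb Z .$$

For $|x|\le\frac12$, the weights $\psi_0(n-x)$ at $n=-1,0,1$ are $\frac12(\frac12-x)^2$, $\frac34-x^2$ and $\frac12(\frac12+x)^2$, and the others vanish. Hence for every $x$ the weights form a probability distribution on $\mathbb Z$ with mean $x$ and variance $\frac14$. In particular,
$$\|\mathcal A_i[X]\|_{\ell^1}\le\|\mathcal L_{\theta_i}[D*X]\|_{L^1}\le\|X\|. \tag{II.3}$$

For a bounded function $p$ on $\mathbb R$, put $Tp(t)=\sum_np(nh)\,(\psi*\phi)(nh-t)$. The function $Tp\circ\pi_i$ is the back projection of the samples of $p$, so
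$$\Big|\int Tp(\pi_iw)\,X(dw)\Big|\le\|p\|_\infty\,\|\mathcal A_i[X]\|_{\ell^1}. \tag{II.4}$$
Both $\psi$ and $\phi$ are supported in $[-r,r]$, and $\phi$ is an even probability density. This gives the following properties.

- **(T1)** $Tp(t)$ is a convex combination of values of $p$ on $[t-2r,t+2r]$.
- **(T2)** $T$ fixes affine functions and sends $(t-t_0)^2$ to $(t-t_0)^2+\sigma^2$, where $\sigma^2=(h^2+r^2)/4<r^2$.
- **(T3)** The derivative of $Tp$ is bounded by $C\|p\|_\infty/r$ and has Lipschitz constant at most $C\|p\|_\infty/r^2$.

Here and below, $C$ is an absolute constant unless stated otherwise, and may change from line to line.

### C. Reconstruction and its error

Suppose we observe $R_1,\dots,R_m$ with $\sum_i\|R_i-\mathcal A_i[X_0]\|_{\ell^1}\le\eta$. The noise may depend on the image and the angles. We solve
$$\min_X\ \|X\|\quad\text{s.t.}\quad\sum_i\|\mathcal A_i[X]-R_i\|_{\ell^1}\le\eta. \tag{II.5}$$
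Define the residual
$$\operatorname{res}(X)=\sum_i\|\mathcal A_i[X-X_0]\|_{\ell^1}.$$
Every solution $\widehat X$ satisfies
$$\|\widehat X\|\le\|X_0\|,\qquad \operatorname{res}(\widehat X)\le2\eta. \tag{II.6}$$
Our guarantees use only (II.6). By (II.3), they therefore also hold for the program with continuous projections and $L^1$ noise, which for $\eta=0$ is the program of [1].

We measure errors in the bounded Lipschitz norm at scale $r$,
$$\|X\|_{r}=\sup\Big\{\int f\,dX:\ |f|\le1,\ \operatorname{Lip}(f)\le1/r\Big\}.$$
If $|g|\le1$, then $D*g$ is bounded by $1$ and has Lipschitz constant at most $4/(\pi r)$. So this norm controls the error in the image: $\|D*X\|_{L^1}\le\frac4\pi\|X\|_r$.

By rescaling, **we take $r=1$ in all proofs and in III.2–III.4.**

## III. Promises of few line scans

### A. Ideal line projections

We first explain why separation has to be studied at finite precision. The following observation is a variant of arguments in [3], [8], and we do not claim it as new.

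**Proposition III.1.** *[Ideal data need no separation]* For any distinct centers and three random angles, $X_0$ is almost surely the unique measure of least total variation with its three continuous projections.

**Proof.** Consider the $3k$ lines through the centers in the three probe directions. Almost surely each contains only one center. The first two families cross in finitely many points, and almost surely the third family misses all crossings outside $\mathcal W$.

Suppose $X_0+H$ has the same projections as $X_0$. The Fourier transform of $\phi$ has isolated zeros, so each pushforward $(\pi_i)_\#H$ vanishes. Thus $H$ gives mass zero to each of the $3k$ lines. Summing over the lines gives $3|H|(\mathcal W)\le2|H|(\mathcal W^c)$. Therefore $\|X_0+H\|\ge\|X_0\|+\frac13|H|(\mathcal W^c)$, and the last term vanishes only if $H=0$. ∎

### B. Certificate of stable reconstruction

Define the strips
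$$S_{a,i}(s)=\{w:|\pi_i(w-w_a)|\le s\},\qquad S_i(s)=\bigcup_aS_{a,i}(s).$$
Disc $a$ is *isolated* in scan $i$ if $|\pi_i(w_a-w_b)|>12$ for all $b\ne a$.

It suffices to study nonnegative competitors. Indeed, let $\|X\|\le\|X_0\|$, so that $2\|X^-\|\le(X_0-X)(\mathbb R^2)$. Apply (II.4) with $p=1$ to the scan with the smallest residual, and then use (II.3). With $m$ scans this gives
$$\|X^-\|\le\frac{\operatorname{res}(X)}{2m},\qquad \operatorname{res}(X^+)\le2\operatorname{res}(X),\qquad\|X^+\|\le\|X_0\|. \tag{III.1}$$

**Lemma III.2.** *[Information in a single scan]* Let $\mu\ge0$ be a finite measure and $\varepsilon_i=\|\mathcal A_i[\mu-X_0]\|_{\ell^1}$. Then $\mu(S_i(4)^c)\le\varepsilon_i$. Moreover, with $y_a=\pi_i(w-w_a)$,
$$\sum_{a\text{ isolated in }i}\Big(\big|\mu(S_{a,i}(4))-\alpha_a\big|+\Big|\int_{S_{a,i}(4)}y_a\,d\mu\Big|+\int_{S_{a,i}(4)}y_a^2\,d\mu\Big)\le86\,\varepsilon_i. \tag{III.2}$$

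**Proof.** Write $t_a=\pi_iw_a$. Let $p$ be the indicator of the points at distance more than $2$ from all $t_a$. By (T1), $Tp$ is nonnegative, vanishes at every $t_a$, and equals $1$ at distance more than $4$ from all of them. The first claim follows from (II.4).

For the second, choose signs $c_a,c'_a$ and let
$$p(t)=\sum_{a\text{ isolated in }i}\big(c_a+c_a'(t-t_a)+(t-t_a)^2-\sigma^2\big)\mathbf 1_{\{|t-t_a|\le6\}}.$$
The intervals are disjoint, so $|p|\le43$. By (T1) and (T2), $Tp\circ\pi_i$ equals $c_a+c'_ay_a+y_a^2$ on $S_{a,i}(4)$ if $a$ is isolated, and vanishes there otherwise. The set $S_i(4)^c$ contributes at most $43\varepsilon_i$ in absolute value to its integral against $\mu$. Apply (II.4) to $\mu-X_0$, and choose the signs to produce the absolute values in (III.2). ∎

Suppose now that each disc $a$ is isolated in at least three of the $m$ scans. Select a set $I(a)$ of exactly three such scans. Different discs may use different scans, which is what allows the separation to fall below $k^{3/2}r$.

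For $0<s\le1$, call the strips $S_{a,i}(s)$ with $i\in I(a)$ the *selected strips* of $a$. Selected strips from the same scan are disjoint. Put $\Omega=\bigcap_{i\le m}S_i(4)$, and let $K(s)$ be the set of points of $\Omega$ that lie in at least three selected strips. Define
$$\Delta_a(s)=\sup\big\{\min\{1,|w-w_a|\}:\ w\in K(s)\text{ lies in a selected strip of }a\big\}.$$
The next result charges a ghost only to the discs whose strips contain it.

**Proposition III.3.** *[Certificate from three isolating scans]* Suppose $\|X_0\|=1$ and every disc is isolated in at least three scans. For every $\mu\ge0$ with $\|\mu\|\le1$ and every $0<s\le1$,
$$\|\mu-X_0\|_r\le7\sum_a\alpha_a\Delta_a(s)+\frac{Cm}{s^2}\operatorname{res}(\mu).$$

**Proof.** Put $\varepsilon=\operatorname{res}(\mu)$ and $\kappa=86\varepsilon/s^2$. Lemma III.2 and Chebyshev's inequality give
$$\mu(\Omega^c)\le\varepsilon,\qquad\sum_a\sum_{i\in I(a)}\big|\mu(S_{a,i}(s))-\alpha_a\big|\le\kappa. \tag{III.3}$$

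Call $a$ *good* if $\Delta_a(s)<1$, and let $\omega$ be the total intensity of the other discs. For good $a$ let
$$V_a=\Omega\cap\bigcap_{i\in I(a)}S_{a,i}(s).$$
Every point of $V_a$ is within $\Delta_a(s)$ of $w_a$, so these sets are disjoint. Let $V$ be their union.

Let $n(w)\le m$ count the selected strips of good discs that contain $w$. Suppose $w\in\Omega$ and $n(w)\ge3$. Then $w\in K(s)$, so each good disc contributing to $n(w)$ has its center within distance $1$ of $w$. There is only one such disc, and hence $n(w)=3$ and $w\in V$. We have shown
$$n\le2+\mathbf 1_V+m\mathbf 1_{\Omega^c}.$$
On the other hand, (III.3) gives $\int n\,d\mu\ge3(1-\omega)-\kappa$. Since $\|\mu\|\le1$, it follows that
$$\mu(V)\ge1-\zeta,\qquad\mu(V^c)\le\zeta,\qquad\text{where }\zeta=3\omega+\kappa+m\varepsilon .$$

By (III.3) we also have $\sum_{\rm good}(\mu(V_a)-\alpha_a)_+\le\kappa$. Using $|x|=2x_+-x$, we obtain
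$$\sum_{\rm good}|\mu(V_a)-\alpha_a|\le2\kappa+\zeta.$$
Now move the mass in each $V_a$ to $w_a$ and compare the result with $X_0$ in total variation:
$$\begin{aligned}\|\mu-X_0\|_r&\le\sum_{\rm good}\Delta_a(s)\mu(V_a)+\sum_{\rm good}|\mu(V_a)-\alpha_a|+\mu(V^c)+\omega\\&\le\sum_{\rm good}\alpha_a\Delta_a(s)+7\omega+5\kappa+2m\varepsilon.\end{aligned}$$
Every disc counted in $\omega$ has $\Delta_a(s)=1$, so the claim follows. ∎

### C. Reconstruction from random line scans

To bound $\Delta_a$ we use the potential $U(w)=\sum_b|w-w_b|^{-1}$. By (II.1), a random scan satisfies
$$\mathbb P[w\in S_i(s)]\le sU(w). \tag{III.4}$$

**Lemma III.4.** *[Potential of a separated set]* Let $\lambda=8\sqrt k/d$.

(a) For any $w$, the sum defining $U(w)$, with one nearest center omitted, is at most $\lambda$.

(b) For every $a$ and every $\tau_0>0$,
$$\int_{\mathbb R^2}\frac{\min\{U(w),\tau_0\}^2}{|w-w_a|}\,dw\le8\pi k\tau_0 .$$

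**Proof.** (a) Let $\rho_1\le\dots\le\rho_k$ be the distances from $w$ to the centers. For $j\ge2$ we have $\rho_j\ge d/2$. Comparing areas of disjoint discs of radius $d/2$ gives $j(d/2)^2\le(\rho_j+d/2)^2\le4\rho_j^2$. Thus
$$\sum_{j\ge2}\frac1{\rho_j}\le\frac4d\sum_{j=2}^kj^{-1/2}\le\lambda.$$

(b) Among sets $E$ of a given area, a disc centered at $z$ maximizes $\int_E|w-z|^{-1}dw$. So this integral is at most $2\sqrt{\pi|E|}$. For the bounded set $E_\tau=\{U>\tau\}$ we get $\tau|E_\tau|\le2k\sqrt{\pi|E_\tau|}$, and therefore
$$\int_{E_\tau}\frac{dw}{|w-w_a|}\le2\sqrt{\pi|E_\tau|}\le\frac{4\pi k}\tau .$$
Multiply by $2\tau$ and integrate over $0<\tau<\tau_0$. ∎

We can now prove the main result.

**Theorem III.5.** *[Stable reconstruction from $m$ line scans]* Let $m\ge3$, $k\ge2$ and $0<\beta<1$. Fix an image whose centers are separated by
$$d\ge600\,r\sqrt k\,(k/\beta)^{1/(m-2)}.$$
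With probability at least $1-\beta$ over $m$ random angles, every signed measure $X$ with $\|X\|\le\|X_0\|$ satisfies
$$\frac{\|X-X_0\|_r}{\|X_0\|}\le\frac{Cm^3}{\beta}\left(\frac{\operatorname{res}(X)}{\|X_0\|}\right)^{1/4}.$$
In particular, on this event $X_0$ is the unique solution of (II.5) for $\eta=0$. For every $\eta>0$, all solutions have relative error at most $Cm^3\beta^{-1}(\eta/\|X_0\|)^{1/4}$.

**Proof.** Normalize $\|X_0\|=1$. The hypothesis says that
$$k(75\lambda)^{m-2}\le\beta. \tag{III.5}$$

*Step 1: isolation.* By (II.1) and Lemma III.4(a), a given disc fails to be isolated in a given scan with probability at most $12\lambda$. A disc with fewer than three isolating scans fails in some $m-2$ scans. Since $\binom m2\le3^{m-2}$, the probability that there is such a disc is at most
$$k\tbinom m2(12\lambda)^{m-2}\le k(36\lambda)^{m-2}\le\beta/2 .$$
Outside this event, select the sets $I(a)$ in any way.

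*Step 2: a bound on $\Delta_a$ that does not depend on the selection.* Let
$$\gamma=\min_{i<j<l}\max\{|\sin(\theta_i-\theta_j)|,\ |\sin(\theta_i-\theta_l)|\}.$$
Put $F=\{w:\operatorname{dist}(w,\mathcal W)\ge1\}$ and
$$\Gamma_a(s)=F\cap\bigcup_{i,j,l\text{ distinct}}\Big(S_{a,i}(2s)\cap S_j(2s)\cap S_l(2s)\cap\bigcap_{q\notin\{i,j,l\}}S_q(5)\Big).$$
We claim that
$$\Delta_a(s)\le\overline\Delta_a(s):=\frac{2s}\gamma+\frac{|\Gamma_a(s)|}{\pi s^2}. \tag{III.6}$$

Let $w\in K(s)$ lie in a selected strip of $a$. Suppose first that $|w-w_c|\le2$ for some center $w_c$. A selected strip $S_{b,i}(s)$ containing $w$ has $|\pi_i(w_b-w_c)|\le3$, so isolation forces $b=c$. Hence $c=a$, and $w$ lies in all three selected strips of $a$. By (II.2), $|w-w_a|\le2s/\gamma$.

Otherwise $\operatorname{dist}(w,\mathcal W)>2$. The selected strips containing $w$ come from distinct scans, and $w\in\Omega$. Thus $B(w,s)\subset\Gamma_a(s)$, and the second term of (III.6) is at least $1$. This proves the claim.

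*Step 3: expectation.* The variable $\overline\Delta_a(s)$ is defined for almost all angles, so we take its expectation without conditioning on Step 1. Independence and (II.1) give $\mathbb P[\gamma\le x]\le m^3x^2$, and hence $\mathbb E[1/\gamma]\le2m^3$. By Fubini's theorem, independence, (II.1) and (III.4),
$$\mathbb E|\Gamma_a(s)|\le8m^3s^3J_a,\qquad J_a=\int_F\frac{U(w)^2\min\{1,5U(w)\}^{m-3}}{|w-w_a|}\,dw .$$
We split $J_a$ according to $\rho=\operatorname{dist}(w,\mathcal W)$, using $U\le1/\rho+\lambda$.

Where $\rho\ge1/\lambda$, we have $U\le2\lambda$. By Lemma III.4(b) and (III.5), this region contributes at most
$$(10\lambda)^{m-3}\cdot16\pi k\lambda\le1.6\pi.$$

Where $1\le\rho<1/\lambda$, we have $U\le2/\rho$. The points whose nearest center is $w_a$ contribute at most $\int_1^\infty4\rho^{-3}\,2\pi\rho\,d\rho=8\pi$. If the nearest center is $w_c\neq w_a$, then $|w-w_a|\ge|w_c-w_a|/2$. These points contribute at most
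$$\sum_{c\ne a}\frac2{|w_c-w_a|}\int_1^{1/\lambda}\frac4{\rho^2}\,2\pi\rho\,d\rho\le16\pi\lambda\ln\frac1\lambda\le\frac{16\pi}e .$$
Thus $J_a\le50$, and $\mathbb E\,\overline\Delta_a(s)\le Cm^3s$.

*Step 4: all noise levels at once.* Let $s_j=8^{-j}$ and
$$Z=\sum_{j\ge0}s_j^{-2/3}\sum_a\alpha_a\overline\Delta_a(s_j).$$
By Step 3, $\mathbb EZ\le Cm^3$. Markov's inequality gives $Z\le Cm^3/\beta$ except with probability $\beta/2$. Assume this bound and the isolation from Step 1.

Let $\|X\|\le1$ and $\varepsilon=\operatorname{res}(X)$. Apply Proposition III.3 to $X^+$ and use (III.1). For every $j$,
$$\|X-X_0\|_r\le7Zs_j^{2/3}+Cm\,\varepsilon/s_j^2 .$$
If $0<\varepsilon\le1$, choose $j$ with $\varepsilon^{3/8}/8<s_j\le\varepsilon^{3/8}$, which gives the stated bound. If $\varepsilon=0$, let $j\to\infty$. If $\varepsilon>1$, use $\|X-X_0\|_r\le2$. The assertions about (II.5) follow from (II.6). ∎

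**Remark III.6.** Suppose the centers lie in a known field of view of diameter $O(\sqrt k\,d)$. The program may be restricted to that field, and each scan then has $O(\sqrt k\,d/r)$ relevant samples. For fixed $\beta$, at the separation of Theorem III.5, the total is $O(mk^{1+1/(m-2)})$. With $m=2+\lceil\log_2(k/\beta)\rceil$ scans, separation $1200\sqrt k\,r$ and $O(k\log k)$ samples suffice. A raster scan of a field of that size at pitch $r$ takes order $k^2$ samples.

### D. Linear noise bounds for every disc

Theorem III.5 measures error relative to the total intensity. A few more scans eliminate the ghosts altogether. The reason is that a disc whose strips contain no ghost is already determined, so it cannot sustain a ghost in a later scan. The ghosts then disappear at a doubly exponential rate.

**Theorem III.7.** *[Linear stability]* Let $m\ge3$, $0<\beta<1$ and $\ell=\lceil\log_{3/2}(m/2)\rceil$. There are constants $A,C$, depending only on $m$ and $\beta$, with the following property. Fix centers separated by $d\ge Ak^{1/2+1/(m-2)}r$, and take $m+2\ell$ random scans. With probability at least $1-\beta$, for all positive intensities and all $X$ with $\|X\|\le\|X_0\|$,
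$$\sum_a\big|X(B(w_a,r))-\alpha_a\big|+\int\min\Big\{1,\frac{\operatorname{dist}(w,\mathcal W)^2}{r^2}\Big\}\,|X|(dw)\le C\operatorname{res}(X).$$

**Proof.** In this proof constants may depend on $m$ and $\beta$, but not on $A$, which is chosen large. We may assume $d=Ak^{1/2+1/(m-2)}$, so that $k\lambda^{m-2}=(8/A)^{m-2}$.

*Step 1: preliminary events.* Put $\gamma_0=\beta/(4(m+2\ell)^2)$ and $\rho=1+12/\gamma_0$. Except with probability $\beta/4$, all pairs of scans satisfy $|\sin(\theta_i-\theta_j)|\ge\gamma_0$. Call this event $\mathcal E$. By (II.2), on $\mathcal E$:

$(*)$ A point at distance more than $\rho-1$ from $w_c$ lies in $S_{c,i}(6)$ for at most one $i$.

Argue as in Step 1 of Theorem III.5, with $A$ large. Except with probability $\beta/4$, every disc $a$ has two scans $i\le m$ in which $|\pi_i(w_a-w_b)|>\rho+12$ for all $b\ne a$. Select the first two such scans for each disc.

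With $\Omega=\bigcap_{i\le m}S_i(4)$, define
$$V_a=\Omega\cap B(w_a,\rho+1),\qquad\Gamma=\Omega\setminus\bigcup_aV_a.$$
For a selected scan $i$ of $a$, the strip $S_{a,i}(4)$ contains $V_a$ and misses every other $V_b$. Every point of $\Gamma$ is within distance $1$ of
$$G_0=\Big\{g\in\mathbb Z^2\cap\bigcap_{i\le m}S_i(5):\ \operatorname{dist}(g,\mathcal W)>\rho\Big\}.$$

The unit squares centered at points of $G_0$ lie in $\bigcap_{i\le m}S_i(6)$. By $(*)$, each point of these squares lies in a strip of a center other than its nearest one in at least $m-1$ of the first $m$ scans. Fubini's theorem and both parts of Lemma III.4 give
$$\mathbb E\big[|G_0|\,\mathbf 1_{\mathcal E}\big]\le m6^m\int U\min\{U,\lambda\}^{m-1}dw\le Ck^2\lambda^{m-2}.$$
So, after excluding a further probability $\beta/4$, we have $|G_0|\le Ck^2\lambda^{m-2}$.

*Step 2: elimination.* Say that $G\subset G_0$ *blocks* disc $a$ if it meets $S_{a,i}(5)$ for a selected scan $i$ of $a$. A set $G$ blocks at most $m|G|$ discs. For $t=1,\dots,\ell$, keep $g\in G_{t-1}$ in $G_t$ if, for each of the two scans $i=m+2t-1,\ m+2t$, it lies in $S_{b,i}(5)$ for some $b$ blocked by $G_{t-1}$.

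By $(*)$, in one of these two scans a surviving $g$ lies in the strip of a blocked center other than its nearest blocked center. Condition on the earlier angles, and apply Lemma III.4(a) to the blocked centers. The probability of this strip event is at most $80\sqrt{m|G_{t-1}|}/d$. By Markov's inequality in each round, after excluding a total probability $\beta/4$,
$$|G_t|\le C_1|G_{t-1}|^{3/2}/d\qquad(1\le t\le\ell)$$
for some $C_1\ge1$.

The numbers $x_t=C_1^2|G_t|/d^2$ therefore satisfy $x_t\le x_{t-1}^{3/2}$. For large $A$,
$$x_0\le Ck^{1+m/2}d^{-m}=CA^{-(m-4/m)}d^{-4/m}<d^{-4/m}<1 .$$
Since $(3/2)^\ell\ge m/2$, we get $x_\ell<d^{-2}$. Hence $G_\ell=\emptyset$. None of the events used so far depends on the intensities.

*Step 3: the eliminated points carry little mass.* By (III.1) it suffices to treat $\mu=X^+$. Put $\varepsilon=\operatorname{res}(\mu)$ and
$$\xi_t=\varepsilon+\mu\{w\in\Gamma:\operatorname{dist}(w,G_t)>1\},$$
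so that $\xi_0=\varepsilon$. Also put
$$e_a=|\mu(V_a)-\alpha_a|+\Big|\int_{V_a}(w-w_a)\,d\mu\Big|+\int_{V_a}|w-w_a|^2\,d\mu .$$

Suppose $G_t$ does not block $a$, and let $i$ be a selected scan of $a$. Then
$$S_{a,i}(4)\setminus V_a\subset\Omega^c\cup\{w\in\Gamma:\operatorname{dist}(w,G_t)>1\}.$$
The right side has mass at most $\xi_t$, and for fixed $i$ these strips are disjoint. We may therefore replace the strips by the sets $V_a$ in the corresponding terms of (III.2), at a total cost $C\xi_t$. Combining the two selected scans by (II.2) gives
$$\sum_{a\text{ not blocked by }G_t}e_a\le C\xi_t. \tag{III.7}$$

Now let $t<\ell$, and let $i$ be a scan of round $t+1$. Let $p$ be the indicator of the points at distance more than $2$ from $\pi_iw_b$ for every $b$ blocked by $G_t$. The function $f=Tp\circ\pi_i$ takes values in $[0,1]$ and vanishes at the blocked centers. It equals $1$ outside their strips $S_{b,i}(4)$. By (II.4), Taylor's formula with (T3), and (III.7),
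$$\int_\Gamma f\,d\mu\le\varepsilon+\sum_{a\text{ not blocked}}\Big(\alpha_af(w_a)-\int_{V_a}f\,d\mu\Big)\le C\xi_t .$$
Every point within distance $1$ of $G_t\setminus G_{t+1}$ has $f=1$ for one of the two scans of the round. Thus $\xi_{t+1}\le C\xi_t$.

Since $G_\ell$ is empty, it blocks no disc, and we conclude that
$$\mu(\Omega^c)+\mu(\Gamma)+\sum_ae_a\le C\varepsilon.$$
This bounds the integral in the theorem. It also bounds the sum, because
$$|\mu(B(w_a,1))-\mu(V_a)|\le\mu(B(w_a,1)\setminus\Omega)+\int_{V_a}|w-w_a|^2d\mu.\qquad∎$$

## IV. Obstacles to reconstruction from few line scans

Below the separation of Section III, there are more images than there are distinguishable sets of scans. Counting alone would only show that a small fraction of the discs can be moved. The next theorem shows that half of them can.

**Theorem IV.1.** *[Necessity of the separation]* There is an absolute constant $c>0$ with the following property. Let $m\ge3$, $0<\nu\le1$, $k\ge(c\nu^2)^{-(m-2)}$ and
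$$d\le c\,\nu^3k^{1/2+1/(m-2)}r .$$
There is a finite family of $d$-separated images, each with $k$ discs of intensity one, such that the following hold.

(a) For every measurable reconstruction map $\widehat X$ of the angles and the continuous projections, there is a fixed $X_0$ in the family on which it fails. Namely, with probability at least $\frac12$ over $m$ random angles, some perturbation of $L^1$ norm at most $\nu k$ in each projection causes $\|\widehat X-X_0\|_r\ge k/2$.

(b) For every choice of $m$ angles, two members $X,X'$ of the family satisfy $\|X-X'\|_r>k$, although each of their projections differs by at most $2\nu k$ in $L^1$.

**Proof.** *The family.* Take $c=\frac12\cdot10^{-18}$, and put
$$N=\lceil c\nu^3k^{1/2+1/(m-2)}\rceil,\qquad\Lambda=\frac N{\nu\sqrt k},\qquad\Xi=\frac{N^2}{\Lambda^m}=\frac{\nu^2k}{\Lambda^{m-2}} .$$
By the assumption on $k$, the number inside the ceiling is at least $\nu\sqrt k\ge1$. Hence $1\le\Lambda\le2c\nu^2k^{1/(m-2)}$, and
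$$\Xi\ge(2c)^{-(m-2)}\ge10^{6m}.$$

Take $k$ of the cells $3\big(2Nz+\{0,\dots,N-1\}^2\big)$ with $z\in\{0,\dots,\lceil\sqrt k\rceil-1\}^2$. They are more than $3N\ge d$ apart, and their union has diameter at most $17N\sqrt k$. The family consists of the $N^{2k}$ images with one center in each cell.

If two images differ in $j$ cells, then $\|X-X'\|_r=2j$. To see this, test against signed tent functions of radius $1$ at the $2j$ points where they differ.

*Rounded scans.* Round each projected center to a nearest multiple of $\nu$, with a fixed rule for ties. Since $\|\phi(\cdot-y)-\phi\|_{L^1}\le4|y|/\pi$, this perturbs each projection by at most $\nu k$. The perturbed projection depends only on the multiset of rounded values.

For a given angle there are $M\le17\Lambda k+2\le19\Lambda k$ possible values. For $k/2\le j\le k$, the number of multisets of $j$ values is at most
$$\binom{M+j-1}j\le\big(e(1+M/j)\big)^j\le(107\Lambda)^j. \tag{IV.1}$$

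*Proof of (a).* Draw $X_0$ uniformly from the family, independently of the angles, and supply its rounded scans as data. Call a point of a cell a *candidate* if its rounded projection occurs in all $m$ multisets. The number $G$ of candidates depends only on the angles and the multisets.

Condition on $X_0$. By (III.4) and Lemma III.4(a), a cell point $g\notin\mathcal W$ is a candidate with probability at most
$$(\nu U(g))^m\le\Big(\frac2{\operatorname{dist}(g,\mathcal W)}\Big)^m+\Big(\frac6\Lambda\Big)^m .$$
All cell points lie in $3\mathbb Z^2$. So the first terms sum to at most
$$k\sum_{z\in\mathbb Z^2\setminus\{0\}}\Big(\frac{2}{3|z|}\Big)^3\le4k.$$
Counting also the $k$ centers, we get $\mathbb EG\le5k+6^m\Xi k\le7^m\Xi k$. With probability at least $\frac34$, therefore, $G\le G_*:=4\cdot7^m\Xi k$.

Fix angles and multisets with $G\le G_*$. Consider the images that produce these multisets and lie at distance less than $k/2$ from the output $\widehat X$. Any two of them differ in fewer than $k/2$ cells. Given one of them, each of the others is specified by its new centers, which are candidates. Their number is thus at most
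$$\sum_{j\le k/2}\binom Gj\le(2eG_*/k)^{k/2}\le(22\cdot7^m\Xi)^{k/2}.$$
Sum over the multisets using (IV.1). This gives
$$\begin{aligned}\mathbb P\big[\|\widehat X-X_0\|_r<k/2\big]&\le\frac14+\frac{(107\Lambda)^{mk}}{N^{2k}}(22\cdot7^m\Xi)^{k/2}\\&=\frac14+\Big(\frac{22\,(7\cdot107^2)^m}{\Xi}\Big)^{k/2}\le\frac12 .\end{aligned}$$
This probability is an average over $X_0$, so the same bound holds for some fixed member of the family.

*Proof of (b).* Fix the angles and a set $J$ of $j\ge k/2$ cells. Call a configuration on $J$ *rigid* if no other configuration on $J$ has the same $m$ rounded multisets. By (IV.1), the fraction of rigid configurations is at most $(107^m/\Xi)^j\le8^{-k/2}$. There are at most $2^k$ sets $J$. Hence some image $X$ is rigid on none of them.

Start with $J$ equal to the set of all cells. Replace the configuration on $J$ by a different one with the same multisets, and delete from $J$ the cells that changed. On the remaining cells the image still agrees with $X$, so the step can be repeated as long as $|J|\ge k/2$. The final image $X'$ differs from $X$ in more than $k/2$ cells and has the same rounded scans. ∎

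**Remark IV.2.** Fix $m$ and take $\beta=\frac14$. Choose $\nu$, depending only on $m$, so small that Theorem III.5 gives relative error below $\frac12$ at noise level $\eta=m\nu\|X_0\|$. Theorem IV.1(a) shows that for large $k$ no method achieves this when the separation is smaller by a factor depending only on $m$. The threshold is therefore of exact order $k^{1/2+1/(m-2)}r$.

## V. Summary & Discussion

Stable recovery of $k$ discs from a fixed number $m$ of random line scans requires, in the worst case, a separation of order $k^{1/2+1/(m-2)}r$. TV minimization attains this order from sampled data. For three scans the result lowers the order $k^2r$ of [1] to $k^{3/2}r$ and adds a noise bound that is uniform in $k$.

The results have several limits. The stability theorems assume positive intensities. They use either a spline probe response or continuous projections from which the spline samples can be formed, so they do not cover the skewed, partly unknown responses treated experimentally in [1]. The lower bound concerns worst-case noise. We do not claim that the exponent $1/4$ or the dependence of the constants on $m$ is optimal, and we do not know whether the extra scans in Theorem III.7 are necessary. Denser images, with separation well below $\sqrt k\,r$, can have no isolated discs in a typical scan and need a different argument.
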